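# The Complexity of Planning for the Stochastic Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic knapsack problem asks for an adaptive policy that packs items of random size into a knapsack of fixed capacity. We determine how much computation is needed to find an $\epsilon$-optimal policy. The problem is PSPACE-complete even when every reward equals one, every item has at most two sizes, and all numbers are written in unary. Hardness persists under inverse polynomial error, so there is no fully polynomial approximation scheme unless P = PSPACE. We then give an optimistic planning algorithm, `OpCrit`, that needs only a generative model and no extra capacity. For $K$ items, of which at most $d$ fit, it runs in time $\tilde O(K)\,(d/\epsilon)^{O(d)}$. With two sizes per item it also runs in time $\tilde O(K)\,2^{d^2}\mathrm{poly}(d/\epsilon)$. Under the randomized exponential time hypothesis, both exponents are optimal up to constant factors.

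## 1 INTRODUCTION

In the stochastic knapsack problem, items are placed in a knapsack one at a time. The size of an item is revealed only when it is placed, and rewards are collected until the first overflow. Think of a repair shop that wants to finish as many jobs as possible before closing, where each job is either routine or has a complication. If the durations were certain, the shop would do the shortest jobs first. When they are random, the best next job depends on the time left and on the jobs still waiting.

Pike-Burke and Grünewälder (2017) sought $\epsilon$-optimal policies at an acceptable computational cost. Their algorithm, `OpStoK`, finds one from a generative model, but the space it searches is doubly exponential in the number of items that fit. They justify their focus on small instances by reports that the problem is PSPACE-hard. Such reports are common, yet the theorems behind them concern variants of the problem and use exponentially large numbers. They leave room for an exact pseudo-polynomial algorithm and for a fully polynomial approximation scheme (FPTAS), both of which exist for the deterministic knapsack problem.

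We rule out both by showing that the repair shop's problem is already PSPACE-complete with small numbers. There are two obstacles. First, more capacity is always better, so a reduction cannot directly reward a policy for reaching an exact capacity. We give the relevant items equal means. A linear payoff then has the same expectation under every policy, and a small perturbation of it, which we may choose freely, decides which policy is best. Second, a small capacity stores only logarithmically many bits. We keep the state of the computation in the set of unused items, and enforce its rules through rare outcomes that record which item was played at which capacity.

The exponential cost is therefore unavoidable, but it can be confined to the depth of the policy. A policy draws substantial reward from only a few items. A planner can optimistically assume that all items are still available, and revise this assumption only when one of those few has been used. The number of nodes it expands is then independent of the number of items.

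### 1.1 Related Work

Dean et al. (2008) gave a $(3+\epsilon)$-approximation for deterministic rewards. The best published polynomial time ratio at exact capacity is $2+\epsilon$; see Ma (2018) and the recent account in Barak and Talgam-Cohen (2026). Bhalgat et al. (2011) and Li and Yuan (2013) obtain ratio $1+\epsilon$ with slightly enlarged capacity, in time $K^{f(\epsilon)}$. For depth $d$, the large-item search of Dean et al. (2008) and sparse sampling (Kearns et al., 2002) branch over all items at every level, so the exponent of $K$ grows with $d$. With $s$ sizes per item, `OpStoK` searches among $\prod_{i<d}(K-i)^{s^i}$ policies of depth $d$.

The known PSPACE-hardness results (Dean et al., 2005; Vondrák, 2005) concern filling the knapsack exactly, packing with two resources, and rewards correlated with sizes. Computing an overflow probability is #P-hard (Kleinberg et al., 2000), and so is stochastic scheduling on parallel machines (Moseley et al., 2026). These reductions encode information in the digits of large numbers. We know of no earlier proof of PSPACE-hardness for deterministic rewards, and of no result excluding an FPTAS.

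We borrow several ideas. Our starting problem is stochastic satisfiability (Papadimitriou, 1985). Representing literals by single-use resources, which a random clause later requests, follows the reduction of Papadimitriou et al. (2021) for online matching. Grouping variables to get parameterized lower bounds is standard (Chen et al., 2006). Our algorithm combines indexing by value (Ibarra and Kim, 1975) with a weighted, approximate form of the search trees of Monien (1985).

### 1.2 Our Contribution

The main step is Corollary 3, which embeds any acyclic game against nature with single-use tokens in a unit-reward knapsack instance. The embedding has polynomial size and increases the depth by only a constant factor. It yields PSPACE-completeness (Theorem 6) and excludes an FPTAS (Corollary 7). Theorem 8 bounds the running time of `OpCrit` for arbitrary size distributions and correlated rewards. Theorem 9 gives the matching lower bounds. All proofs are in the supplementary material.

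## 2 PROBLEM FORMULATION

There is a set $I$ of $K$ items and a capacity $B$. Item $i$ has a random reward $R_i\in[0,1]$ and a random size $C_i\ge\theta>0$. The pairs $(R_i,C_i)$ are independent across items, and each item can be played once. An item that fits earns its reward. An item that does not fit earns nothing and ends the process. At most $d=\min\{K,\lfloor B/\theta\rfloor\}$ items fit, and we assume $d\ge1$. Each $C_i$ takes at most $s$ values, where $2\le s\le\infty$. The setting of Pike-Burke and Grünewälder (2017) reduces to this one on dividing rewards and $\epsilon$ by their bound $\Psi(B)$.

### 2.1 Values and Planners

For $f:[0,B]\to\mathbb R_{\ge0}$, define
$$P_i[f](b)=E\big[\mathbf 1\{C_i\le b\}\,(R_i+f(b-C_i))\big].$$
Write $S+i$ for $S\cup\{i\}$. The optimal value with capacity $b$, at most $j$ further plays, and the items in $S$ unavailable satisfies
$$V_0=0,\qquad V_j(S,b)=\max_{i\notin S}P_i[V_{j-1}(S+i,\cdot)](b), \tag{1}$$
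where an empty maximum is zero. By induction, $V_j(S,b)\in[0,j]$ is non-decreasing in $b$ and $j$, and non-increasing in $S$. The optimal value is $v^*=V_d(\emptyset,B)$. A policy is *$\epsilon$-optimal* if its expected reward is at least $v^*-\epsilon$.

A *planner* is a randomized algorithm that, with probability at least $3/4$, outputs a program executing an $\epsilon$-optimal policy. Its running time includes one execution of this program, so it need not write out a policy tree. Our lower bounds allow the planner to know the distributions. Our algorithm only samples from them.

## 3 FAIR BETS

A *betting problem* consists of a horizon $T\ge1$, a utility $u:\mathbb Z\to[0,1]$, and a finite list of independent, integer-valued, mean zero random variables $Y_1,Y_2,\dots$, called *bets*. A gambler starts with fortune $0$. She adaptively places at most $T$ bets, each at most once, and adds their outcomes to her fortune, which may become negative. Let $w^*$ be the largest expected utility of her final fortune. The utility need not be monotone.

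Let $y\ge1$ be an integer bound on all $|Y_j|$, and put
$$H=(T+1)y,\qquad Q=(2H+1)(2T+2),\qquad \varphi(x)=\frac{H+x+u(x)}{Q}.$$
We form a knapsack instance with capacity $B=(6T+4)H$, unit rewards, and two kinds of items.

- *Ordinary items.* There is one item of size $6H-Y_j$ for each bet, and there are $T$ items of size $6H$.
- *Closing items.* For each integer $x\in[-H,H]$, there is an item of size $4H+x$ with probability $\varphi(x)$, and of size $B+1$ otherwise.

Here $\theta=3H$ and $d=2T+1$.

**Lemma 1** *This instance has $v^*=T+(H+w^*)/Q$.*

## 4 TOKEN GAMES

A *token game* $G$ of even arity $s$ is played on a directed acyclic graph, with parallel edges allowed and every node reachable from a start node. A *chance node* has $s$ outgoing edges, one of which is followed uniformly at random. At a *choice node* the player selects the edge.

An edge leaving a choice node may carry a *token*, and several edges may carry the same token. Taking such an edge spends the token, after which no edge carrying it can be taken. The player may stop at any node, and she wins if she stops at a designated winning node.

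Let $\lambda(G)$ be her smallest probability of losing. The *size* $N$ is the number of nodes and edges, and the *depth* $h$ is the length of the longest path. We assume that there is a chance node, so $s\le N$.

### 4.1 The Board

We first subdivide edges. Replace each token edge $v\to v'$ by a path $v\to v_1\to v_2\to v'$, where only the middle edge carries the token. Insert a new node, called a *port*, in each edge leaving a chance node. All new nodes are non-winning choice nodes. This leaves $\lambda(G)$ unchanged, and paths now have length at most $T=3h$.

Number the nodes other than ports $0,\dots,n-1$ in topological order, with each pair $v_1,v_2$ consecutive. This is achieved by listing these pairs directly after $v$. Put $\Delta=(T+1)s$ and place node $j$ at the integer $j\Delta$. Place the ports of a chance node at $z$ on the points $z\pm1,\dots,z\pm s/2$.

We identify nodes with their positions and call the set of positions the *board*. It splits into *clusters*: an integer interval $[z-s/2,z+s/2]$ for each chance node $z$, and a single point for every remaining node. Distinct clusters are at least $Ts$ apart.

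### 4.2 The Bets

Create one *move* for each token, and one for each tokenless edge leaving a choice node. Number the moves $e=1,\dots,m$. Let $L_e$ be the set of tails of the edges that move $e$ represents. All these edges have the same displacement $D_e\in[1,n\Delta]$, which equals $\Delta$ for a token. Distinct points of $L_e$ are at least $\Delta$ apart. Put
$$\rho=Tn\Delta,\qquad A_e=3\rho(m+e),\qquad p_e=\frac{D_e}{D_e+A_e}.$$

Move $e$ is the bet that equals $D_e$ with probability $1-p_e$ and $-A_e$ with probability $p_e$. It has mean zero. We call its negative outcome an *audit*. There are also $T$ *dice*, each uniform on $\{\pm1,\dots,\pm s/2\}$. Finally, set
$$p=\frac1{7\rho m},\qquad \kappa=\frac1{1+Ts/2},\qquad \eta=\frac{\kappa^2p^2}{s},$$
$$u(x)=\begin{cases}1&\text{if $x$ is a winning node, or $x\in L_e-A_e$ for some $e$},\\ 1-\eta&\text{if $x$ is any other point of the board},\\ 0&\text{otherwise.}\end{cases}$$

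Nothing stops the gambler from placing a bet at the wrong position. However, the fortune after an audit identifies both the move and the position where it was placed, and the utility checks that they match.

**Proposition 2** *With horizon $T$, this betting problem satisfies*
$$1-\eta\lambda(G)\le w^*\le1-\tfrac56\eta\lambda(G).$$

**Corollary 3** *From a token game $G$ one can construct, in time $N^{O(1)}$, a unit-reward knapsack instance with at most $s$ sizes per item and $d=6h+1$, and rationals $a,\beta>0$, such that*
$$a-\beta\lambda(G)\le v^*\le a-\tfrac56\beta\lambda(G).$$
*The sizes are integers. The sizes, $K$, $B$, and the numerators and denominators of $a$, $\beta$ and all probabilities are at most $N^{O(1)}$.*

## 5 ALGORITHM

Fix $\epsilon,\delta\in(0,1)$ and put
$$\alpha=\frac{\epsilon}{4d^2},\qquad m_0=\left\lceil\frac{32d^4}{\epsilon^2}\log\frac{4K}{\delta}\right\rceil.$$
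`OpCrit` draws $m_0$ samples of each item. It replaces each sampled reward $r$ by an independent Bernoulli$(r)$ variable. We write $\hat E$, $\hat P_i$ and $\hat V_j$ for the quantities of Section 2.1 under the resulting empirical distributions. The algorithm builds a table from which an approximation $U_j(S,b)$ of $\hat V_j(S,b)$ can be read whenever $|S|\le d-j$.

### 5.1 Certificates and Critical Items

For $g\in\mathbb R_{\ge0}^I$, write $g(A)=\sum_{x\in A}g(x)$. A pair $(b,g)$ is a *$j$-certificate* if
$$\hat V_j(S,b)\ge g(I\setminus S)\quad\text{for every }S\subseteq I.$$
One may think of $g(x)$ as the reward that some policy draws from item $x$. The pair $(0,0)$ is always a certificate.

**Lemma 4** *Fix an item $i$ and a capacity $b$. For each sampled size $c\le b$ of $i$, let $(b_c,g_c)$ be a $(j-1)$-certificate with $b_c\le b-c$. Then $(b,g)$ is a $j$-certificate, where*
$$g(i)=\hat E[\mathbf 1\{C_i\le b\}R_i],\qquad g(x)=\hat E[\mathbf 1\{C_i\le b\}\,g_{C_i}(x)]\quad(x\ne i). \tag{2}$$

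The table contains a search tree for each horizon $j$ and each value level $\ell\alpha$. A node is labelled by a set $F$ of items and stores a pair $(b,g)$. It optimistically treats every item outside $F$ as available. An item $x\notin F$ is *critical* at the node if $g(x)>\alpha/d$. The tree branches only on critical items.

### 5.2 Optimistic Search over Critical Items

**Algorithm 1:** `OpCrit`

For $j=1,\dots,d$ and $\ell=1,\dots,\lfloor d/\alpha\rfloor$, grow tree $(j,\ell)$ from a root labelled $\emptyset$, expanding each node $F$ as follows.

1. Find the least $b\in[0,B]$ for which some $i\notin F$ has $\hat P_i[U_{j-1}(F+i,\cdot)](b)\ge\ell\alpha$. If there is none, store $(\infty,0)$ and make the node a leaf.
2. Otherwise fix such an $i$. For each sampled size $c\le b$ of $i$, take the pair $(b_c,g_c)$ returned by `Lookup`$(j-1,F+i,b-c)$. Store $(b,g)$, with $g$ given by (2).
3. If $|F|<d-j$, create a child labelled $F+x$ for each critical item $x$.

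Return the following policy. When the set of played items is $S$, the remaining capacity is $b$, and $j=d-|S|\ge1$, play an item $i\notin S$ that maximizes $\hat P_i[U_{j-1}(S+i,\cdot)](b)$.

**Algorithm 2:** `Lookup`$(j,S,b)$

1. In each tree $(j,\ell)$, start at the root. While some item of $S$ is critical at the current node, move to the child of the first such item. Let $(b^\ell,g^\ell)$ be the pair stored at the final node.
2. Put $(b^0,g^0)=(0,0)$. For $j=0$ this is the only level.
3. For the largest $\ell$ with $b^\ell\le b$, return $U_j(S,b)=\ell\alpha$ and the pair $(b^\ell,g^\ell)$.

**Proposition 5** *For all $j\le d$, $|S|\le d-j$ and $b\in[0,B]$, we have $|U_j(S,b)-\hat V_j(S,b)|\le j\alpha$.*

## 6 ANALYSIS

We begin with the complexity of the problem when finite distributions are given explicitly.

**Theorem 6** *Given an instance and a rational $a$, deciding whether $v^*\ge a$ is PSPACE-complete. It remains so when all rewards equal one, every item has at most two sizes, all numbers are given in unary, and it is promised that either $v^*=a$ or $v^*\le a-1/q$, for an integer $q$ also given in unary.*

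In scheduling terms, minimizing the expected number of late jobs on one machine with a common due date is PSPACE-complete for independent two-point processing times.

**Corollary 7** *Unless P = PSPACE, there is neither a pseudo-polynomial algorithm nor an FPTAS for $v^*$. Unless BPP = PSPACE, no planner runs in time polynomial in $K$, $B$ and $1/\epsilon$, even if its policy may use capacity $(1+\epsilon)B$. Both statements hold for unit rewards and $s=2$.*

We next bound the cost of `OpCrit`.

**Theorem 8** *Let $M=\min\{4d^4/\epsilon,\;s^d\}$. With probability at least $1-\delta$, `OpCrit` returns an $\epsilon$-optimal policy. It makes $Km_0$ calls to the generative model and expands at most $(4d^4/\epsilon)M^d$ nodes. Planning and one execution of the policy together take*
$$K\cdot M^d\cdot\mathrm{poly}\big(d,\,1/\epsilon,\,\log(K/\delta)\big)$$
*arithmetic operations.*

The randomized exponential time hypothesis (ETH; see Impagliazzo and Paturi, 2001) asserts that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$. It implies that both terms in $M$ are needed.

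**Theorem 9** *Assume the randomized ETH. Even for unit rewards and integer sizes:*

*(i) no planner runs in time $f(d)\,(KB/\epsilon)^{o(d)}$, for any function $f$;*

*(ii) for $s=2$, no planner runs in time $2^{o(d^2)}(KB/\epsilon)^{O(1)}$;*

*(iii) for $s=2$, no planner runs in time $d^{o(d)}$, even when $K$, $B$ and $1/\epsilon$ are bounded by a suitable fixed polynomial in $d$.*

## 7 CONCLUSION

The stochastic knapsack problem is PSPACE-complete in a setting whose deterministic version is solved by sorting. For small depth, its cost is nearly linear in the number of items. The remaining factor is $(d/\epsilon)^{\Theta(d)}$ in general. With two sizes per item it is $2^{\Theta(d^2)}$, if the dependence on $1/\epsilon$ is to be polynomial. Our lower bounds concern errors that shrink with the instance, so they do not exclude polynomial time for each fixed $\epsilon$. We have not optimized the constants in the exponents or tested `OpCrit` empirically.

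## Supplementary Material

## A Proofs of Theoretical Results

### A.1 Embedding a Game in a Knapsack

*Proof of Lemma 1:* Any $T$ ordinary items have total size at most $(6T+1)H\le B$. Any $T+1$ have total size at least $(6T+5)H>B$.

Suppose that fewer than $T$ ordinary items and no closing item have been played. Another ordinary item is available and earns reward $1$ with certainty. A closing item fits with probability at most $1/(2T+2)$, and at most $2T+1$ items ever fit. Playing a closing item therefore gives expected future reward less than $1$. Hence an optimal policy begins with $T$ ordinary items.

Regard the items of size $6H$ as zero bets. After $T$ ordinary items the remaining capacity is $4H+X$, where $X\in[-H,H]$ is the sum of the bets played. No further ordinary item fits. Closing item $x$ fits with probability $\varphi(x)$ if $x\le X$, and never otherwise. If it fits, it leaves capacity $X-x\le2H<\theta$, so nothing more can be earned.

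Since $u$ takes values in $[0,1]$, the function $\varphi$ is non-decreasing. The best closing item is therefore $x=X$, and
$$v^*=T+\max E\varphi(X)=T+\max\frac{H+EX+Eu(X)}{Q}.$$
Each bet has mean zero and is independent of the history when it is chosen, so $EX=0$ under every policy. Placing exactly $T$ bets with $T$ zero bets available is equivalent to placing at most $T$ of the original bets. Thus $\max Eu(X)=w^*$. □

For Proposition 2, we first record two properties of the construction. Since $1\le D_e\le n\Delta$ and $6\rho\le A_e\le6\rho m$,
$$p\le p_e\le\frac1{6T}. \tag{3}$$
Also, the outcomes other than audits always sum to a number in $[-\rho,\rho]$, and this interval contains the board. There are therefore three cases for the fortune.

- With no audit, it lies in $[-\rho,\rho]$.
- With exactly one audit, on move $e$, it lies in $[-A_e-\rho,-A_e+\rho]$.
- With two or more audits, it is at most $\rho-6\rho(m+1)<-A_m-\rho$.

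These ranges are pairwise disjoint, also for distinct $e$. In the first case the utility is zero off the board. In the second it is zero outside $L_e-A_e$. In the third it is always zero.

**Lemma 10** *Let $J$ be an interval of integers. A gambler whose fortune is outside $J$, and who rolls at most $T$ dice with any stopping rule, ends outside $J$ with probability at least $\kappa$.*

*Proof:* By symmetry, assume that she starts above $J$. Her gain has mean zero, is at most $Ts/2$, and is at most $-1$ if she ends in $J$. If $\pi$ is the probability of ending outside $J$, then $0\le-(1-\pi)+\pi Ts/2$. This gives $\pi\ge\kappa$. □

**Lemma 11** *Suppose that no audit has occurred and the fortune is $x$.*

*(a) If the gambler places a move $e$ with $x\notin L_e$, her final utility is zero with conditional probability at least $\kappa p^2$.*

*(b) If $x$ is on the board but is not a chance node, and she rolls a die, her final utility is zero with conditional probability at least $\eta$.*

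*Proof:* (a) With probability at least $p$ the move is audited, which leaves fortune $x-A_e\notin L_e-A_e$. She then rolls some dice, possibly none, until she stops or places another move. Dice keep her within an interval of length $Ts<\Delta$, which contains at most one point of $L_e-A_e$. By Lemma 10, she finishes rolling outside $L_e-A_e$ with probability at least $\kappa$. If she then stops, her utility is zero. If she places another move, a second audit occurs with probability at least $p$, and her utility is zero whatever follows. The product of the three bounds is $\kappa p^2$.

(b) Either $x$ forms a cluster by itself, or it is a port. In both cases one of the outcomes $\pm s/2$ leaves the cluster, so the die leaves it with probability at least $1/s$. She then rolls dice until she stops or places a move. Dice cannot take her to another cluster. By Lemma 10, she finishes rolling off the board with probability at least $\kappa$. Stopping there gives utility zero, and any move placed there falls under (a). The total probability is at least $\kappa^2p^2/s=\eta$. □

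*Proof of Proposition 2:* At a board point $x$, call the following actions *legal*: stopping, rolling a die if $x$ is a chance node, and placing an unused move $e$ with $x\in L_e$. While all actions are legal and there is no audit, the fortune follows a path of the subdivided game.

Consider the first illegal action, if one is taken before any audit. By Lemma 11, and since $\eta\le\kappa p^2$, it gives conditional expected utility at most $1-\eta$. Stopping instead gives at least $1-\eta$. After an audit on a legal move, stopping gives the maximal utility $1$. So some optimal deterministic strategy acts legally and stops at the first audit.

Such strategies correspond to deterministic strategies in the subdivided game. Indeed, a token move can be placed once, as a token can be spent once. No other edge can recur in an acyclic graph, and the horizon and the dice suffice for every path.

The utility of such a strategy is $1-\eta$ if there is no audit and the game is lost, and $1$ otherwise. A complete play that has probability $\pi$ in the game is followed without an audit with probability $\pi\prod_e(1-p_e)$, where the product is over its at most $T$ moves. By (3), this product lies in $[5/6,1]$. Summing over losing plays and optimizing over strategies proves the claim. □

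*Proof of Corollary 3:* Apply Lemma 1 to the betting problem of Section 4.2, with $y=6\rho m$. Put $a=T+(H+1)/Q$ and $\beta=\eta/Q$. The inequalities follow from Proposition 2, and $d=2T+1=6h+1$. Dice have $s$ outcomes, and all other items have at most two. Since $n,m,T,s\le3N$, the integers $\Delta,\rho,H,Q$ and $1/\eta$ are all at most $N^{O(1)}$. The bounds on the numbers and on the construction time follow. □

### A.2 Lower Bounds

We use IP = PSPACE in its public-coin form with perfect completeness, with the verifier's final test written as a circuit.

**Theorem 12** (Shamir, 1992) *Let $\mathcal L\in\mathrm{PSPACE}$. From a string $\omega$ one can construct in polynomial time a Boolean circuit whose ordered inputs are each assigned to a player or to nature, with the following property. The inputs are set publicly and in order, nature's by independent fair coins. If $\omega\in\mathcal L$, the player can make the circuit accept with probability $1$. Otherwise every strategy makes it accept with probability at most $1/2$.*

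*Proof of Theorem 6:* For membership, evaluate (1) depth first. The recursion has depth at most $K$. Every value and remaining capacity has a denominator dividing the product of the denominators in the input, so polynomial space suffices.

For hardness, take the circuit of Theorem 12. Append a player variable for each gate, and write a CNF formula saying that all gates are evaluated correctly and the circuit accepts. Repeat clauses until their number $r\ge2$ is a power of two. The player can satisfy this formula with probability $1$ if $\omega\in\mathcal L$, and with probability at most $1/2$ otherwise.

Build a token game of arity two with one token for each literal. The game visits the variables in order, and setting a variable spends the token of the literal that becomes false.

- A player variable is a choice node with two parallel token edges to the next stage.
- A nature variable is a chance node leading to two choice nodes, each with one token edge to the next stage.
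- After the last variable, a complete binary tree of chance nodes selects a uniform clause. For each literal of that clause, an edge carrying its token leads from the leaf to the winning node.

Stopping early loses. A player who does not stop early can win exactly when the selected clause is true. Hence $\lambda(G)=0$ if $\omega\in\mathcal L$, and $\lambda(G)\ge1/(2r)$ otherwise. By Corollary 3, $v^*=a$ in the first case, and $v^*\le a-1/q$ in the second, where $q=\lceil12r/(5\beta)\rceil$. All numbers are polynomially bounded, so they can be written in unary. □

**Lemma 13** *Let $G$ be a token game with either $\lambda(G)=0$ or $\lambda(G)\ge1/(2N)$. One can decide which holds, with error probability below $1/3$, by one call to a planner on the instance of Corollary 3 with $1/\epsilon=N^{O(1)}$, followed by $N^{O(1)}$ executions of its policy and $N^{O(1)}$ further time. This remains true if the policy may use capacity $(1+\epsilon)B$.*

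*Proof:* Take $\epsilon=\beta/(10N)$. Then $v^*=a$ in the first case and $v^*\le a-4\epsilon$ in the second. Since $\beta\le1/Q$ and $2Q>B$, we have $\epsilon B<1$. Sizes are integers, so the extra capacity changes nothing.

Run the planner and simulate its policy $O(d^2/\epsilon^2)$ times. The rational probabilities can be sampled with negligible error. By Hoeffding's inequality, the average reward is within $\epsilon$ of the policy's value with probability at least $0.99$. Answer that $\lambda(G)=0$ if the average is at least $a-2\epsilon$. This is correct whenever both the planner and the estimate succeed. □

*Proof of Corollary 7:* A pseudo-polynomial algorithm would decide the instances of Theorem 6 in polynomial time. So would an FPTAS with relative error $1/(3qd)$, since $v^*\le d$. The claim about planners follows from Lemma 13, because the games in that proof have $r\le N$. □

*Proof of Theorem 9:* Take a 3-CNF formula on $n$ variables with at least one clause and no tautological clause. Split the variables into $k$ groups of at most $\ell$ variables each. Create a token for each assignment to each group, so there are at most $t=k2^\ell$ tokens. Call a set of at most three tokens from distinct groups *bad* if their assignments together make every literal of some clause false. There are between $1$ and $t^3$ bad sets.

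The game begins with $k$ choice nodes in sequence. The $j$th has parallel edges carrying the tokens of group $j$, so the player selects an assignment and spends its tokens. Next comes a complete $s$-ary tree of chance nodes with between $t^3$ and $2t^3$ leaves. We use either $s=2$ and depth $\lceil3\log_2t\rceil$, or $s=2t^3$ and depth one. Label the leaves by bad sets so that every bad set appears. For each token in its label, a leaf has an edge carrying that token to the winning node.

At a leaf the player can win unless every token in its label has been spent. So $\lambda(G)=0$ if the formula is satisfiable. Otherwise every assignment loses at some leaf, and $\lambda(G)\ge1/N$. Moreover $N=O(t^3)$. By Corollary 3 and Lemma 13, a planner decides satisfiability, with overhead $(nt)^{O(1)}$, from an instance with
$$KB/\epsilon\le t^{O(1)},\qquad d=\begin{cases}6k+13&\text{if }s=2t^3,\\ \Theta(k+\log t)&\text{if }s=2.\end{cases}$$
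The constants in these exponents are absolute.

(i) Fix $k$, and take $\ell=\lceil n/k\rceil$ and $s=2t^3$. Then $f(d)$ is a constant, and the total time is $n^{O(1)}2^{\gamma_kn}$ with $\gamma_k\to0$ as $k\to\infty$. A large enough $k$ contradicts the ETH.

(ii) Take $s=2$ and $k=\ell=\lceil\sqrt n\rceil$. Then $d=\Theta(\sqrt n)$ and $t=2^{O(\sqrt n)}$, so the total time is $2^{o(n)}$.

(iii) Take $s=2$, $\ell=\lceil\log_2n\rceil$ and $k=\lceil n/\ell\rceil$. Then $d=\Theta(n/\log n)$ and $KB/\epsilon\le d^{O(1)}$. The total time is again $2^{o(n)}$. □

### A.3 Theoretical Results for `OpCrit`

*Proof of Lemma 4:* Fix $S\subseteq I$. If $i\notin S$, then (1) and monotonicity in the capacity give
$$\hat V_j(S,b)\ge\hat E\Big[\mathbf 1\{C_i\le b\}\big(R_i+g_{C_i}(I\setminus(S+i))\big)\Big]=g(I\setminus S).$$
If $i\in S$, then $g(I\setminus S)=\hat E[\mathbf 1\{C_i\le b\}\,g_{C_i}(I\setminus S)]$. Each term satisfies $g_c(I\setminus S)\le\hat V_{j-1}(S,b_c)\le\hat V_j(S,b)$, and the claim follows. □

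*Proof of Proposition 5:* During a lookup with $|S|\le d-j$, the current label always satisfies $F\subseteq S$. If an item of $S$ is critical, then $|F|<|S|\le d-j$, so the required child exists.

The pairs $(b^\ell,g^\ell)$ do not depend on $b$. Hence $U_j(S,\cdot)$ is a non-decreasing, right-continuous step function. The functions in Step 1 of Algorithm 1 are then of the same kind, so the least $b$ there exists whenever some $b$ qualifies.

We prove two statements by induction on $j$.

(a) $U_j(S,b)\ge\hat V_j(S,b)-j\alpha$.

(b) `Lookup`$(j,S,b)$ returns a $j$-certificate $(b',g)$ with $b'\le b$ and $g(I\setminus S)\ge U_j(S,b)-j\alpha$.

Statement (b) implies $\hat V_j(S,b)\ge U_j(S,b)-j\alpha$, so together they prove the proposition. Both hold for $j=0$.

For (a), put $\ell=\lfloor\hat V_j(S,b)/\alpha\rfloor-(j-1)$, so that $\ell\alpha\ge\hat V_j(S,b)-j\alpha$. If $\ell\le0$ there is nothing to prove. Otherwise let $F\subseteq S$ label the node where the lookup ends in tree $(j,\ell)$. By induction and monotonicity in the unavailable set,
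$$\max_{i\notin F}\hat P_i[U_{j-1}(F+i,\cdot)](b)\ge\hat V_j(F,b)-(j-1)\alpha\ge\hat V_j(S,b)-(j-1)\alpha\ge\ell\alpha.$$
Thus $b^\ell\le b$, and $U_j(S,b)\ge\ell\alpha$.

For (b), let $U_j(S,b)=\ell\alpha$. The case $\ell=0$ is trivial. Otherwise the returned pair $(b',g)$ was built at a node $F\subseteq S$ from some item $i\notin F$. It is a $j$-certificate by induction and Lemma 4. By (2) and induction,
$$g(I\setminus F)\ge\hat P_i[U_{j-1}(F+i,\cdot)](b')-(j-1)\alpha\ge\ell\alpha-(j-1)\alpha.$$
No item of $S\setminus F$ is critical at this node, so $g(S\setminus F)\le d\cdot\alpha/d=\alpha$. Subtracting gives (b). □

*Proof of Theorem 8:* We bound the sampling error, then the value of the policy, then the running time.

*Sampling error.* We use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). It states that the empirical distribution function of $m_0$ independent samples is uniformly within $\gamma$ of the true one, except with probability at most $2e^{-2m_0\gamma^2}$.

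Take $\gamma=\epsilon/(8d^2)$. Let $C_i'$ equal $C_i$ when the rounded reward is $1$, and $B+1$ otherwise. Then $\Pr(C_i'\le b)=E[\mathbf 1\{C_i\le b\}R_i]$ for $b\le B$, and the same identity holds empirically. By the choice of $m_0$, with probability at least $1-\delta$ the inequality holds for all $2K$ variables $C_i$ and $C_i'$. We work on this event.

If $f:[0,B]\to[0,d]$ is non-decreasing, then $c\mapsto\mathbf 1\{c\le b\}f(b-c)$ is non-increasing with values in $[0,d]$. It is therefore an integral, over levels in $[0,d]$, of indicators of half-lines. Consequently, for all $i$, all $b$ and all such $f$ simultaneously,
$$|P_i[f](b)-\hat P_i[f](b)|\le(d+1)\gamma\le\zeta:=\frac{\epsilon}{4d}. \tag{4}$$

*Value.* Applying (4) to $f=\hat V_{j-1}(S+i,\cdot)$ gives $V_j\le\hat V_j+j\zeta$ by induction.

Let $W_j(S,b)$ be the true value of the returned policy from a state with $|S|=d-j$, and let $i$ be the item it plays there. Using Proposition 5 once for $i$ and once for an empirically optimal item gives
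$$\hat P_i[\hat V_{j-1}(S+i,\cdot)](b)\ge\hat V_j(S,b)-2d\alpha.$$
We have $W_0=0$ and $W_j(S,b)=P_i[W_{j-1}(S+i,\cdot)](b)$. Induction and (4) then give $W_j\ge\hat V_j-j(\zeta+2d\alpha)$. Therefore
$$W_d(\emptyset,B)\ge v^*-2d\zeta-2d^2\alpha=v^*-\epsilon.$$

*Running time.* Every stored pair with finite capacity is a $j$-certificate, by Lemma 4 and statement (b) above. So $g(I)\le d$, and at most $d^2/\alpha=4d^4/\epsilon$ items are critical. By (2) and induction, $g$ also has at most $1+s+\dots+s^{j-1}\le s^d$ non-zero entries. Each node thus has at most $M$ children. Each tree has depth at most $d-1$, and hence at most $M^d$ nodes. There are at most $d^2/\alpha=4d^4/\epsilon$ trees.

Store $g$ and the child pointers as arrays indexed by items. A lookup then takes $O(d^2)$ operations per level. For each item $i$, the function in Step 1 can jump only at points $c+b^\ell$, where $c$ is a sampled size of $i$ and $b^\ell$ comes from the lookup for $(j-1,F+i)$. There are at most $m_0(1+d/\alpha)$ such points. Testing them for every item, and then forming $g$, takes $K\,\mathrm{poly}(d,1/\epsilon,m_0)$ operations. The same bound covers each decision of the policy. Multiplying by the number of nodes completes the proof. □
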